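# The second order cost of sensitivity updates in nonconvex NMPC with input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much closed loop performance is lost when model predictive control corrects a precomputed solution instead of reoptimizing. We consider nonconvex problems with locally invertible dynamics and box constraints on the input, solved globally, over a fixed number of steps. The initial state has a continuous density, and the disturbances are independent, bounded, centered and of size $\sigma$. For analytic data with a generic input penalty, the mean regret against the best causal controller is $(a+s)\sigma^2/2+o(\sigma^2)$ without update. It is $s\sigma^2/2+o(\sigma^2)$ with a clipped sensitivity update whose gain limit grows slowly enough. Here $a$ is a volume integral, and $s$ is a surface integral over the states at which the global minimizer jumps. Active set changes and failures of second order conditions contribute nothing to $s$, and no uniformly small correction of the solution at the predicted state can reduce it. For a $k$-dimensional disturbance, $k+1$ parallel presolves remove it. The results extend to stabilizing MPC without terminal conditions if the horizon grows like $\log(1/\sigma)$.

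## 1. Introduction

Model predictive control (MPC) generates a feedback by solving an optimal control problem at every sampling instant. For nonlinear systems this takes time. In the advanced step approach of Zavala and Biegler (2009), the problem is therefore solved beforehand for a predicted state. When the measurement arrives, the control is corrected using the parametric sensitivities of Fiacco (1983).

Pannek and Gerdts (2012) gave a stability and performance analysis of such updates without terminal conditions, see also Pannek et al. (2013). Their bound is of first order in the disturbance and does not distinguish an update from no update. In their halfcar simulation, however, the update lowers the cost by 8.2%, against 10.5% for full reoptimization. Moreover, they need the second order sufficient condition (SSOC) and strict complementarity (SCC) at every visited state. This leaves two questions. What determines the part of the gain that an update misses? And what happens when the structure of the optimal control changes along the closed loop?

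Later work handles active set changes by clipping, see Yang and Biegler (2013), or by path following, see Jäschke et al. (2014). Frey et al. (2024) and, for hybrid systems, Nurkanović et al. (2026) bound the distance to a local solution. Grüne and Palma (2015) give performance estimates for updated multistep schemes. For full reoptimization, Messerer et al. (2024) prove a regret of order $\sigma^4$ for unconstrained problems with unique nondegenerate minimizers, see also Fleming (1971).

Here, we answer both questions by computing the leading term of the mean closed loop regret, in the setting described in the abstract. For generic analytic problems and disturbances with nonsingular covariance, the outcome is a dichotomy. The gain limited sensitivity update is optimal up to $o(\sigma^2)$ among all causal controllers if and only if the optimal control sequence is unique wherever the initial density is positive. Otherwise it loses an explicit surface term, which a fixed number of additional presolves removes.

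A surface integral of this type was derived by Ziliaskopoulos et al. (2026) for a single linear program with a mispredicted cost vector. The one-dimensional integral in the proof of Theorem 3.1 extends theirs. Precomputed scenarios appear in the multistage scheme of Yu and Biegler (2019), and related genericity results in Spingarn and Rockafellar (1979) and Bressan et al. (2025). The main difficulty in our setting is that sensitivities are unbounded near degenerate states, and the distribution of the closed loop near these states is unknown. We overcome it by showing that the entire regret is dominated by the curvature of the value function at the *initial* state.

Section 2 introduces the problem and a class of abstract updates, whose regret is computed in Section 3. Section 4 specializes to sensitivities, and Section 5 shows that the one remaining hypothesis is generic. Section 6 treats receding horizons without terminal conditions. We close with examples and an outlook.

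## 2. Setup and Preliminaries

We consider the system
$$\bar x_n=x_n+\sigma w_n,\qquad x_{n+1}=f_n(\bar x_n,u_n),\qquad n=0,\dots,T-1,$$
where $x_n\in\mathbb R^d$ is the predicted state, $\bar x_n$ the true and measured state, and $u_n\in\mathbb U\subset\mathbb R^m$ the control. The closed loop cost is
$$\mathcal C=\sum_{n<T}\ell_n(\bar x_n,u_n)+W(x_T).$$
The time dependence can represent previewed inputs such as a road profile.

**Assumption 2.1.** The set $\mathbb U$ is a compact box with nonempty interior. The functions $f_n,\ell_n,W$ are $C^2$, and $\partial f_n/\partial x$ is invertible on $\mathbb R^d\times\mathbb U$. The state $x_0$ has a continuous density $\rho$ with compact support. The $w_n$ are independent copies of a vector $w$, independent of $x_0$, with $|w|\le1$, mean zero and covariance $\Sigma$.

Invertibility holds in particular for sampled ordinary differential equations.

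A *plan* at time $n$ is a sequence $\mathbf u\in\mathbb U^{T-n}$. Let $J_n(x,\mathbf u)$ be its undisturbed cost from $x$, including $W$, and let $V_n(x)=\min_{\mathbf u}J_n(x,\mathbf u)$ and $V_T=W$. With the Bellman defect
$$A_n(x,u):=\ell_n(x,u)+V_{n+1}(f_n(x,u))-V_n(x)\ge0,$$
the usual telescoping gives
$$\mathcal C=V_0(x_0)+\sum_{n<T}\big[V_n(\bar x_n)-V_n(x_n)+A_n(\bar x_n,u_n)\big].\tag{1}$$
We write $A_n$ for $A_n(\bar x_n,u_n)$. *Full reoptimization* applies the first element of a minimizer of $J_n(\bar x_n,\cdot)$, so that $A_n=0$.

The *regret* $\Delta_\sigma(z)\ge0$ of a controller is $\mathbb E[\mathcal C\mid x_0=z]$ minus the minimum of this quantity over all causal controllers. These may choose $u_n$ as any Borel function of $x_0,w_0,\dots,w_n$. The *mean regret* is $\Delta(\sigma)=\int\rho\,\Delta_\sigma\,dz$.

**Definition 2.2.** A minimizer of $J_n(x,\cdot)$ is *nondegenerate* if the partial derivative of $J_n$ is nonzero in each component that lies at a bound (SCC), and the Hessian in the other, *free*, components is positive definite (SSOC). We partition the initial states $z$ into three sets:

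- the *regular set* $\mathcal R$, where $J_0(z,\cdot)$ has exactly one minimizer and it is nondegenerate;
- the *switching set* $\mathcal S$, where it has exactly two minimizers, both nondegenerate, with different gradients $\nabla_xJ_0$;
- the *exceptional set* $\mathcal E$ of all other states.

By Fiacco (1983), a nondegenerate minimizer $\mathbf u$ at $z$ extends to a $C^1$ *branch* $\mathbf u(x)$ of nondegenerate local minimizers with the same set $I$ of active components. The value of the branch is $C^2$. For admissible $(x,\mathbf v)$ near $(z,\mathbf u)$, Taylor's formula gives
$$J_n(x,\mathbf v)-J_n(x,\mathbf u(x))\ge c\big(|\mathbf v-\mathbf u(x)|^2+|\mathbf v_I-\mathbf u_I|\big)\tag{2}$$
with $c>0$. If all minimizers at $z$ are nondegenerate, then by compactness they are finite in number and all minimizers at nearby states lie on their branches. Hence $\mathcal R$ and $\mathcal R\cup\mathcal S$ are open, and $\mathcal S$ is a $C^2$ hypersurface. Tails of nondegenerate minimizers are again nondegenerate minimizers.

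For $z\in\mathcal R$, let $z_n$ be the optimal trajectory. Near $z_n$ the function $V_n$ is $C^2$ and the optimal feedback $\mu_n$ is $C^1$. We put
$$K_n=D\mu_n(z_n),\qquad H_n=\partial_u^2A_n(z_n,\mu_n(z_n)).$$

For $z\in\mathcal S$, let $\mathbf u^\pm$ be the two minimizers, $z_n^\pm$ their trajectories, and $V_n^\pm$ the values of the branches of their tails. Let $\tau$ be the first time at which the controls differ. For $n\le\tau$ we have $z_n^\pm=:z_n$, and the two tails are the only minimizers at $z_n$. For $n>\tau$ the tail is the only minimizer at $z_n^\pm$, since otherwise $z$ would have a third one. We put
$$q_n=\nabla V_n^+(z_n)-\nabla V_n^-(z_n),\qquad n\le\tau .$$
Since $q_n=(\partial f_n/\partial x)^\top q_{n+1}$ for $n<\tau$, these vectors are nonzero.

As a minimum of uniformly $C^2$ functions, $V_0$ is locally semiconcave. Its distributional Hessian is therefore a measure, and
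$$\mathfrak m:=\text{Lebesgue measure}+|D^2V_0|$$
is locally finite.

Now fix a finite nonempty set $P\subset\mathbb R^d$ of *probes*. The usual advanced step scheme is the case $P=\{0\}$.

**Algorithm 2.3.** For $n=0,\dots,T-1$:

1. For each $p\in P$ set $x^p=x_n+\sigma p$ and compute a plan $\mathbf u^p$ with $J_n(x^p,\mathbf u^p)\le V_n(x^p)+\sigma^3$.
2. Measure $\bar x_n$, compute an updated control $u_n\in\mathbb U$ and apply it.
3. Predict $x_{n+1}=f_n(\bar x_n,u_n)$.

**Assumption 2.4.** All choices in Algorithm 2.3 are Borel measurable. The control $u_n$ is the first element of a plan $\bar{\mathbf u}$ such that, uniformly on bounded sets of states as $\sigma\to0$,

- **(U1)** $\min_p|\bar{\mathbf u}-\mathbf u^p|\to0$;
- **(U2)** $J_n(\bar x_n,\bar{\mathbf u})\le\min_pJ_n(\bar x_n,\mathbf u^p)+O(\sigma^2)$.

Thus the update is local, and it is not much worse than the best precomputed plan. The plan $\bar{\mathbf u}$ need not be computed.

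## 3. Performance

Limits $\sigma\to0$ are taken along an arbitrary fixed sequence. For $z\in\mathcal R$, let $a_-(z)$ and $a_+(z)$ be the lower and upper limits of $2\sigma^{-2}\,\mathbb E[\sum_nA_n\mid x_0=z]$. These are the quantities accessible to classical sensitivity analysis. With $\mathcal H^{d-1}$ denoting surface measure, we define
$$s(P):=\int_{\mathcal S}\rho\,\frac{\mathbb E\,\operatorname{dist}\big(q_\tau\cdot w,\ q_\tau\cdot\operatorname{conv}P\big)^2}{|q_0|}\,d\mathcal H^{d-1},$$
$$s:=s(\{0\})=\int_{\mathcal S}\rho\,\frac{q_\tau^\top\Sigma q_\tau}{|q_0|}\,d\mathcal H^{d-1}.$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

*(i) For every update satisfying (U1) and (U2) there is a constant $C$ such that*
$$\int_{\mathcal R}\rho\,a_-+s(P)\le\liminf\frac{2\Delta(\sigma)}{\sigma^2}\le\limsup\frac{2\Delta(\sigma)}{\sigma^2}\le\int_{\mathcal R}\rho\,a_++s(P)+C\int_{\mathcal E}\rho\,d\mathfrak m,$$
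*and all terms are finite.*

*(ii) If $P=\{0\}$, then (U1) alone implies $\liminf2\Delta(\sigma)/\sigma^2\ge s$.*

*(iii) Full reoptimization satisfies $\limsup2\Delta(\sigma)/\sigma^2\le C\int_{\mathcal E}\rho\,d\mathfrak m$ for some $C$.*

The proof needs four lemmas. Throughout, states lie in a fixed bounded set, radii are small, and constants may change from line to line. Let $\varphi_n(x,\mathbf u)=J_n(x,\mathbf u)-V_n(x)\ge0$ and
$$\omega_n(x,r):=\min_{\mathbf u}\max_{|h|\le r}\varphi_n(x+h,\mathbf u),\qquad\omega_T:=0 .$$
This is the loss incurred when one plan has to serve a whole ball. It is always $O(r)$. If $V_n$ is $C^2$ on the ball, it is at most $C(1+\sup|D^2V_n|)r^2$, as one sees by taking a plan that is optimal at $x$.

**Lemma 3.2.**

*(a) For every plan $\mathbf v$ and $|h|,|h'|\le r$,*
$$\varphi_n(x+h,\mathbf v)\le2\varphi_n(x+h',\mathbf v)+2\omega_n(x,3r)+Cr^2 .$$

*(b) For every $\Lambda\ge1$ there is $C_\Lambda$ such that for all $u\in\mathbb U$ and $r\le1/C_\Lambda$,*
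$$\omega_{n+1}(f_n(x,u),r)\le\tfrac2\Lambda A_n(x,u)+C_\Lambda\big(\omega_n(x,C_\Lambda r)+r^2\big).$$

*(c) For every continuous $\chi\ge0$ supported in the fixed bounded set,*
$$\limsup_{r\to0}r^{-2}\int\chi\,\omega_0(\cdot,r)\,dx\le C\int\chi\,d\mathfrak m .$$

**Proof:** (a) A function $g$ with bounded second derivatives satisfies
$$g(x+h)\le2g(x+h')-g(x+2h'-h)+Cr^2.\tag{3}$$
Let $\mathbf u$ attain $\omega_n(x,3r)$. Apply (3) to $g=J_n(\cdot,\mathbf v)-J_n(\cdot,\mathbf u)=\varphi_n(\cdot,\mathbf v)-\varphi_n(\cdot,\mathbf u)$. Since $-\varphi_n(\cdot,\mathbf u)\le g\le\varphi_n(\cdot,\mathbf v)$, the claim follows.

(b) As $\varphi_n(\cdot,\mathbf u)=\max_{\mathbf v}[J_n(\cdot,\mathbf u)-J_n(\cdot,\mathbf v)]$, there is $\kappa$ such that all functions $h\mapsto\varphi_n(x+h,\mathbf u)+\kappa|h|^2$ are convex. Let $y=f_n(x,u)$ and let $\mathbf v$ be optimal at $y$. Convexity and $\varphi_{n+1}(y,\mathbf v)=0$ give
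$$\varphi_{n+1}(y+h,\mathbf v)\le\Lambda^{-1}\varphi_{n+1}(y+\Lambda h,\mathbf v)+\kappa\Lambda r^2,\qquad|h|\le r .$$
By the inverse function theorem, $y+\Lambda h=f_n(x',u)$ for some $x'$ with $|x'-x|\le C\Lambda r$. For every $x'$ we have
$$\varphi_n(x',(u,\mathbf v))=A_n(x',u)+\varphi_{n+1}(f_n(x',u),\mathbf v).$$
Hence $\varphi_{n+1}(y+\Lambda h,\mathbf v)\le\varphi_n(x',(u,\mathbf v))$ and $\varphi_n(x,(u,\mathbf v))=A_n(x,u)$. Now apply (a) with $h'=0$ and radius $C\Lambda r$.

(c) Let $\mathbf u$ be optimal at $x$. The function $\varphi_0(x+h,\mathbf u)+\kappa|h|^2$ is convex and nonnegative. By Jensen's inequality, its values for $|h|\le r$ are at most $2^d$ times its mean over $|h|\le2r$. The mean of $J_0(x+h,\mathbf u)$ is $V_0(x)+O(r^2)$. Therefore
$$\omega_0(x,r)\le2^d\Big(V_0(x)-\operatorname*{mean}_{|h|\le2r}V_0(x+h)\Big)+Cr^2 .$$
For smooth $\chi$, the integral of the bracket against $\chi$ is $-c_dr^2\int V_0\operatorname{tr}D^2\chi+o(r^2)$ with a dimensional constant $c_d$. This is at most $Cr^2\int\chi\,d\mathfrak m+o(r^2)$. Continuous $\chi$ are approximated from above. ∎

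Part (b) transports the loss back to the initial time. Its factor $2/\Lambda$ will prevent the optimal controller from profiting by a detour to a kink of the value function.

**Lemma 3.3.** *Under (U2), and also for full reoptimization,*
$$\Delta_\sigma(z)\le C\big(\omega_0(z,C\sigma)+\sigma^2\big).$$
*Moreover, an optimal causal controller exists and satisfies $A_n=O(\sigma)$.*

**Proof:** Let $B_n(x)=\mathbb EV_n(x+\sigma w)-V_n(x)$. By (1),
$$\mathbb E[\mathcal C\mid x_0=z]=V_0(z)+\mathbb E\sum_n\big(B_n(x_n)+A_n\big).\tag{4}$$
Since $\mathbb Ew=0$, every plan satisfies $B_n(x)=\varphi_n(x,\mathbf u)-\mathbb E\varphi_n(x+\sigma w,\mathbf u)+O(\sigma^2)$. Choosing $\mathbf u$ to attain $\omega_n(x,\sigma)$, or to be optimal at $x$, yields
$$-\omega_n(x,\sigma)-C\sigma^2\le B_n(x)\le C\sigma^2.\tag{5}$$

By (U2) and Lemma 3.2(a), for any $p\in P$,
$$A_n\le\varphi_n(\bar x_n,\bar{\mathbf u})\le\varphi_n(\bar x_n,\mathbf u^p)+C\sigma^2\le C\big(\omega_n(x_n,C\sigma)+\sigma^2\big).$$
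Note that $\omega_n(\bar x_n,r)\le\omega_n(x_n,r+\sigma)$. So Lemma 3.2(b) with $\Lambda=1$ shows that for each $C'$ there is $C''$ with
$$\omega_{n+1}(x_{n+1},C'\sigma)\le C''\big(\omega_n(x_n,C''\sigma)+\sigma^2\big).$$
By induction, all $A_n$ are at most $C(\omega_0(z,C\sigma)+\sigma^2)$. By (4) and (5), so is $\mathbb E[\mathcal C\mid x_0=z]-V_0(z)$. This also covers full reoptimization, where $A_n=0$.

It remains to bound the optimal cost from below. Let $V_n(x)-G_n(x)$ be the optimal expected cost from $x_n=x$. Dynamic programming gives $G_T=0$ and, with $\bar x=x+\sigma w$,
$$G_n(x)=-B_n(x)+\mathbb E\max_{u\in\mathbb U}\big[G_{n+1}(f_n(\bar x,u))-A_n(\bar x,u)\big].$$
The $G_n$ are continuous, and a Borel selection of maximizers defines an optimal controller.

Suppose that $G_{n+1}\le C_1(\omega_{n+1}(\cdot,C_1\sigma)+\sigma^2)$ with $C_1\ge1$. By Lemma 3.2(b) with $\Lambda=2C_1$, the terms $A_n$ in the bracket cancel, and the bracket is at most $C(\omega_n(x,C\sigma)+\sigma^2)$. By (5), $G_n$ obeys a bound of the same form. Backward induction proves the estimate for $\Delta_\sigma$.

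Finally, $B_n=O(\sigma)$ implies $G_n=O(\sigma)$. Comparing with a control for which $A_n=0$ shows that every maximizer has $A_n=O(\sigma)$. ∎

Call a controller *consistent* if $A_n\to0$ uniformly as $\sigma\to0$. The optimal controller, full reoptimization and every update with (U1) are consistent. For a consistent controller and $x_0\to z$, the cost equals both $V_0(z)+o(1)$ and $J_0(z,(u_n)_n)+o(1)$. Hence the applied control sequence approaches the set of minimizers at $z$, uniformly in the disturbances.

**Lemma 3.4.** *For $z\in\mathcal R$, every consistent controller satisfies*
$$\Delta_\sigma(z)=\mathbb E\Big[\sum_nA_n\,\Big|\,x_0=z\Big]+o(\sigma^2).$$

**Proof:** We have $x_n\to z_n$, so $B_n(x_n)=\frac12\sigma^2\operatorname{tr}(\Sigma D^2V_n(z_n))+o(\sigma^2)$. By (4), the expected cost is a quantity independent of the controller, plus $\mathbb E\sum A_n$, plus $o(\sigma^2)$. For the optimal controller, $\mathbb E\sum A_n$ is nonnegative, and it is $o(\sigma^2)$ by comparison with full reoptimization. ∎

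Next, let $z\in\mathcal S$, $\nu=q_0/|q_0|$ and $[t_-,t_+]=q_\tau\cdot\operatorname{conv}P$. For $r\in\mathbb R$ put
$$\gamma=r|q_0|+\sum_{n<\tau}q_n\cdot w_n,\qquad t=q_\tau\cdot w_\tau,$$
$$F(z,r)=\mathbb E\big[(\gamma+t)_+\mathbf 1_{\gamma+t_+<0}+(\gamma+t)_-\mathbf 1_{\gamma+t_->0}\big],$$
where $(\cdot)_\pm\ge0$ denote positive and negative parts.

**Lemma 3.5.** *For all but countably many $r$, the quotient $\Delta_\sigma(z+\sigma r\nu)/\sigma$ tends to $F(z,r)$ under (U1) and (U2). Its lower limit is at least $F(z,r)$ under (U1) with $P=\{0\}$. For full reoptimization it tends to zero.*

**Proof:** Let $x_0=z+\sigma r\nu$. Define $A_n^\pm$ like $A_n$, with $V_n^\pm,V_{n+1}^\pm$ in place of $V_n,V_{n+1}$. Near $(z_n^\pm,u_n^\pm)$ these functions are $C^2$, and by (2) they are nonnegative for $u\in\mathbb U$.

*Step 1: consistent controllers.* The applied sequence is close to $\mathbf u^b$ for a sign $b$ that is determined by $u_\tau$. Identity (1) holds with $V_n^b,A_n^b$ in place of $V_n,A_n$, and
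$$V_n^b(\bar x_n)-V_n^b(x_n)=\sigma\nabla V_n^b(z_n^b)\cdot w_n+o(\sigma).$$
For $n>\tau$ the linear term has mean zero, because $b$ is independent of $w_n$. Thus
$$\mathbb E\mathcal C=\mathbb E\Big[Z^b+\sum_nA_n^b\Big]+o(\sigma),\tag{6}$$
where
$$Z^\pm:=V_0^\pm(x_0)+\sigma\sum_{n\le\tau}\nabla V_n^\pm(z_n)\cdot w_n,\qquad Z^+-Z^-=\sigma(\gamma+t)+o(\sigma).$$
In particular, the optimal cost is at least $\mathbb E\min Z^\pm-o(\sigma)$.

*Step 2: the defects under (U1) and (U2).* Each $\mathbf u^p$ is close to the tail of one minimizer $\mathbf u^e$, and we say that it belongs to the branch $e\in\{+,-\}$. The function $J_n(\cdot,\mathbf u^p)-V_n^e$ is nonnegative on a fixed neighborhood of $z_n^e$ and is at most $\sigma^3$ at $x^p$. By (3), it is $O(\sigma^2)$ at $\bar x_n$.

By (U1), $\bar{\mathbf u}$ belongs to the branch $b_n$ of some $\mathbf u^p$, and $b_n=b$ for $n\ge\tau$. By (U2), for every branch $e$ to which some $\mathbf u^p$ belongs,
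$$V_n^{b_n}(\bar x_n)\le J_n(\bar x_n,\bar{\mathbf u})\le V_n^e(\bar x_n)+O(\sigma^2).\tag{7}$$
Taking $e=b_n$ gives $A_n^{b_n}=O(\sigma^2)$.

Now let $n<\tau$. By (2), (7) and induction, $(\bar x_n,u_n)$ is within $O(\sigma)$ of $(z_n,u_n^+)=(z_n,u_n^-)$, and the components active in $u_n^+$ are within $O(\sigma^2)$ of their bounds. Both functions $A_n^\pm$ attain their minimum zero at this point, so their gradients there involve only these active components. Hence both are $O(\sigma^2)$. In summary, $\sum_nA_n^b=O(\sigma^2)$.

*Step 3: the decision at time $\tau$.* For $n<\tau$,
$$(V_{n+1}^+-V_{n+1}^-)(x_{n+1})=(V_n^+-V_n^-)(\bar x_n)+A_n^+-A_n^- .$$
By Step 2, it follows that
$$(V_\tau^+-V_\tau^-)(x_\tau+\sigma p)=\sigma(\gamma+q_\tau\cdot p)+o(\sigma)$$
uniformly for bounded $p$, in particular for $p\in P$ and $p=w_\tau$.

For all but countably many $r$, almost surely $\gamma\notin\{-t_-,-t_+\}$. Then, for small $\sigma$, there are three cases:

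- If $\gamma+t_+<0$, all $\mathbf u^p$ belong to $+$, and $b=+$.
- If $\gamma+t_->0$, all belong to $-$, and $b=-$.
- Otherwise both branches occur, and (7) gives $Z^b=\min Z^\pm+o(\sigma)$.

By bounded convergence, $\mathbb E\mathcal C=\mathbb E\min Z^\pm+\sigma F(z,r)+o(\sigma)$.

The same computation applies to full reoptimization, with $w_n$ as the only probe. There $b$ is the better branch at $\bar x_\tau$, so the cost is $\mathbb E\min Z^\pm+o(\sigma)$. By Step 1, this is the optimal cost up to $o(\sigma)$. The first and third claims follow.

*Step 4: (U1) with $P=\{0\}$.* Here $b$ is determined by the plan precomputed at time $\tau$, so it is independent of $w_\tau$. By (6), the regret is at least
$$\sigma\,\mathbb E\min\big\{\mathbb E[(\gamma+t)_+\mid\gamma],\ \mathbb E[(\gamma+t)_-\mid\gamma]\big\}-o(\sigma).$$
The first conditional expectation minus the second is $\gamma$. Hence this bound is $\sigma F(z,r)-o(\sigma)$ whenever $\gamma\ne0$ almost surely. ∎

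**Proof of Theorem 3.1:** Let $0\le\chi\le1$ be continuous with compact support in $\mathcal R\cup\mathcal S$. Lemmas 3.3 and 3.2(c) give
$$0\le\limsup\sigma^{-2}\int\rho(1-\chi)\Delta_\sigma\le C\int\rho(1-\chi)\,d\mathfrak m\tag{8}$$
with $C$ independent of $\chi$. By a partition of unity, $\rho\chi$ is a finite sum of functions $\rho'$, each supported in $\mathcal R$ or in a small tubular neighborhood of a piece of $\mathcal S$. In the first case, Lemma 3.3 shows that $\sigma^{-2}\Delta_\sigma$ is bounded. By Lemma 3.4 and Fatou's lemma, the limit points of $2\sigma^{-2}\int\rho'\Delta_\sigma$ lie between $\int\rho'a_-$ and $\int\rho'a_+$.

In the second case, $V_0$ is the minimum of two $C^2$ functions. Consider the strip $\operatorname{dist}(\cdot,\mathcal S)\le r_1\sigma$, with $r_1$ large but fixed. Outside the strip, $\sigma^{-2}\Delta_\sigma$ is again bounded, and the preceding argument applies. Inside it, $\Delta_\sigma=O(\sigma)$, and we substitute $x=z+\sigma r\nu(z)$, which has Jacobian $\sigma(1+o(1))$. For large $r_1$, the function $F$ vanishes for $|r|>r_1$. So Lemma 3.5 and dominated convergence yield
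$$\sigma^{-2}\int_{\text{strip}}\rho'\Delta_\sigma\to\int_{\mathcal S}\rho'\int_{\mathbb R}F(z,r)\,dr\,d\mathcal H^{d-1}.$$
For fixed disturbances we have $d\gamma=|q_0|\,dr$, and
$$\int_{\mathbb R}\big[(\gamma+t)_+\mathbf 1_{\gamma+t_+<0}+(\gamma+t)_-\mathbf 1_{\gamma+t_->0}\big]d\gamma=\tfrac12\operatorname{dist}(t,[t_-,t_+])^2 .$$

Summing the pieces and letting $\chi$ increase to the indicator function of $\mathcal R\cup\mathcal S$ proves the inequalities in (i). Taking $\chi=0$ in (8) shows that $s(P)$ is finite. Also $a_+\le C(1+|D^2V_0|)$ on $\mathcal R$ by Lemmas 3.3 and 3.4, so $\rho a_+$ is integrable.

For (ii), keep only the strips and use Fatou's lemma. For (iii), repeat the proof of (i) with $a_\pm$ and $F$ replaced by zero. ∎

## 4. Sensitivity theory

We now specify the update. For each probe we compute a minimizer $\mathbf u^p$, its value $v^p$ and the gradient $\lambda^p=\nabla_xJ_n(x^p,\mathbf u^p)$. If $\mathbf u^p$ is nondegenerate, let $K^p$ be the derivative of the first element of its branch. If $\mathbf u^p$ is degenerate, or if this derivative has norm greater than a *gain limit* $L$, set $K^p=0$. After the measurement, we apply
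$$u_n=\Pi_{\mathbb U}\big(\mathbf u^p(0)+K^p(\bar x_n-x^p)\big),\qquad p\in\operatorname*{argmin}_{p\in P}\big[v^p+\lambda^p\cdot(\bar x_n-x^p)\big],\tag{9}$$
where $\Pi_{\mathbb U}$ clips to the box. This takes $O((|P|+m)d)$ operations, regardless of the horizon. For $P=\{0\}$, (9) is the usual clipped sensitivity update with a gain limit. If also $L=0$, no update takes place. We define
$$a:=\int_{\mathcal R}\rho\sum_{n<T}\operatorname{tr}\big(K_n^\top H_nK_n\Sigma\big)\,dz .$$

**Theorem 4.1.** *Suppose Assumption 2.1 holds and*
$$\int_{\mathcal E}\rho\,d\mathfrak m=0.\tag{10}$$

*(a) Without update, $\Delta(\sigma)=\frac12(a+s)\sigma^2+o(\sigma^2)$. With full reoptimization, $\Delta(\sigma)=o(\sigma^2)$.*

*(b) For the update (9) with fixed $L$, all limit points of $2\Delta(\sigma)/\sigma^2$ lie in $[s(P),s(P)+\varepsilon(L)]$, where $\varepsilon(L)\to0$ as $L\to\infty$. There is a choice $L(\sigma)\to\infty$ for which*
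$$\Delta(\sigma)=\tfrac12s(P)\sigma^2+o(\sigma^2).$$

*(c) Every update with $P=\{0\}$ and (U1) has $\Delta(\sigma)\ge\frac12s\sigma^2-o(\sigma^2)$.*

*(d) If $\operatorname{conv}P$ contains the support of $w$, then $s(P)=0$. This can be achieved with $\operatorname{rank}\Sigma+1$ probes.*

**Proof:** Let $\bar{\mathbf u}$ consist of $u_n$ followed by the tail of the selected $\mathbf u^p$. It differs from $\mathbf u^p$ by $O(\sigma)$, which gives (U1). The difference lies in free components, in which the gradient of $J_n(x^p,\cdot)$ vanishes. Hence $J_n(\bar x_n,\bar{\mathbf u})=J_n(\bar x_n,\mathbf u^p)+O(\sigma^2)$. The selection criterion in (9) equals $J_n(\bar x_n,\mathbf u^p)$ up to $O(\sigma^2)$ for every $p$, so (U2) holds.

Let $z\in\mathcal R$. For small $\sigma$ the clipping has no effect, and $u_n-\mu_n(\bar x_n)$ is $O(\sigma)$ with zero active components. Thus
$$A_n=\tfrac12(u_n-\mu_n(\bar x_n))^\top H_n(u_n-\mu_n(\bar x_n))+o(\sigma^2).$$
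If the gain limit is not exceeded, then $K^p=K_n+o(1)$ and $A_n=o(\sigma^2)$. If $K^p=0$, then
$$A_n=\tfrac12\sigma^2(w_n-p)^\top K_n^\top H_nK_n(w_n-p)+o(\sigma^2).$$
Together with Theorem 3.1, this proves (a). Applying the finiteness statement of that theorem to no update and a disturbance with covariance $\mathrm{Id}/d$ shows that $\rho\sum_n\operatorname{tr}(K_n^\top H_nK_n)$ is integrable on $\mathcal R$.

For general $L$ we obtain
$$0\le a_-\le a_+\le C_P\sum_n\operatorname{tr}(K_n^\top H_nK_n)\,\mathbf 1_{\|K_n\|\ge L},$$
where $C_P$ depends only on $P$. The integral of the right hand side against $\rho$ tends to zero as $L\to\infty$. This proves the first part of (b). For the second, choose $\sigma_L\downarrow0$, $L\in\mathbb N$, such that $|2\Delta(\sigma)/\sigma^2-s(P)|\le\varepsilon(L)+1/L$ for $\sigma\le\sigma_L$, and use the limit $L$ on $(\sigma_{L+1},\sigma_L]$.

Part (c) is Theorem 3.1(ii). For (d), the integrand of $s(P)$ vanishes, and the support of $w$ is a bounded subset of the range of $\Sigma$, so it lies in a simplex of that dimension. ∎

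**Remark 4.2.** If $a+s>0$, the sensitivity update asymptotically recovers the fraction $a/(a+s)$ of the gain of full reoptimization. By (c), it is useless at this order to refine it by higher derivatives, path following or local iterations confined to a shrinking trust region.

**Remark 4.3.** The number of probes in (d) is minimal if $P$ is chosen independently of the problem. With fewer probes, $\operatorname{conv}P$ misses a point of the support of $w$, and some vector $q$ separates the two strictly. Take $T=1$, $\mathbb U=[-3,3]$, $f_0(x,u)=x$, $W=0$ and $\ell_0=u^4/4-u^2/2-(q\cdot x)u$. Then $\mathcal S=q^\perp$, and $s(P)>0$ whenever $\rho(0)>0$.

## 5. Generic problems

Condition (10) allows degenerate states, as long as they carry no mass of $\mathfrak m$. We now show that this is the typical case.

**Theorem 5.1.** *Suppose Assumption 2.1 holds with real analytic $f_n,\ell_n,W$. Add to each $\ell_n$ the input penalty $\sum_{i=1}^m\sum_{j=1}^4\theta_{nij}u_i^j$. For all coefficient vectors $\theta$ outside a closed null set, (10) holds. If $\Sigma$ is nonsingular, then for these $\theta$ we have $s>0$ if and only if some initial state with $\rho>0$ has more than one optimal plan.*

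We work in the o-minimal structure $\mathbb R_{\rm an}$, in which semialgebraic functions and analytic functions restricted to compact boxes are definable. We use the following standard facts, see van den Dries (1998) and van den Dries and Miller (1996).

1. A definable function is $C^1$ on each cell of a finite decomposition into $C^1$ cells, which can be chosen compatible with given definable sets.
2. A nonempty definable set $Y$ satisfies $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$. Removing a definable set of codimension at least two does not disconnect a ball.
3. For definable $Y\subset\mathbb R^d\times\mathbb R^l$ and all $\theta\in\mathbb R^l$ outside a definable set of dimension less than $l$, the fibers satisfy $\dim Y_\theta\le\dim Y-l$ and $(\operatorname{cl}Y)_\theta=\operatorname{cl}(Y_\theta)$.
4. The critical values of a definable $C^1$ map into $\mathbb R^l$ form a set of dimension less than $l$.

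With a view to Section 6, consider a general definable $C^2$ family
$$J^\theta(x,\mathbf u)=J_0(x,\mathbf u)+\theta\cdot\Psi(x,\mathbf u).$$
Here $x\in X$ and $\theta\in\Theta$, where $X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^l$ are bounded, open and definable. Let $M(x,\theta)$ be the set of minimizers.

**Proposition 5.2.** *Suppose that at every $(x,\theta)\in X\times\Theta$:*

- **(G1)** *The values of $\Psi(x,\cdot)$ at any two or three distinct minimizers are affinely independent.*
- **(G2)** *For every $M'\subset M(x,\theta)$ with one or two elements, there are $\theta'$ arbitrarily close to $\theta$ such that $M'\subset M(x,\theta')\subset M(x,\theta)$, all elements of $M(x,\theta')$ are nondegenerate, and $M(x,\theta')=M'$ if $M'$ has one element.*

*Then for all $\theta$ outside a definable set of dimension less than $l$, we have $\mathfrak m(\mathcal E\cap X)=0$, and every $x\in X$ with several minimizers lies in $\operatorname{cl}\mathcal S$.*

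**Proof:** Let $D=d+l$. Let $Y_1,Y_2,Y_3\subset X\times\Theta$ be the sets with one, two and at least three minimizers. Let $Y_j'\subset Y_j$ be the subsets on which all minimizers are nondegenerate.

Take a cell on which the optimal value is $C^1$, a point of this cell, and a minimizer $\mathbf u$ at that point. On the cell, $J^\theta(x,\mathbf u)$ minus the optimal value is nonnegative, and it vanishes at the point. Hence the gradients $(\nabla_xJ^\theta,\Psi)$ at all minimizers have the same projection onto the tangent space of the cell. By (G1), $\dim Y_2\le D-1$ and $\dim Y_3\le D-2$.

By (G2), $Y_j\subset\operatorname{cl}Y_j'$ for $j=1,2$. Fact 2 gives
$$\dim(Y_1\setminus Y_1')\le D-1,\qquad\dim(Y_2\setminus Y_2')\le D-2 .$$

The set $Y_2'$ is a hypersurface with normal $(q_0,\Psi(x,\mathbf u^+)-\Psi(x,\mathbf u^-))$. Its points with $q_0=0$ are critical for the projection to $\theta$. By Facts 3 and 4, for generic $\theta$ we thus have $(Y_2')_\theta=\mathcal S\cap X$, and $\mathcal E\cap X$ is the union of two sets:

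- a set of dimension at most $d-2$;
- a set of dimension at most $d-1$ on which the minimizer is unique, so that $\nabla V_0$ is continuous at its points.

The derivative of a function of bounded variation vanishes on $\mathcal H^{d-1}$-null sets, and on sets of finite $\mathcal H^{d-1}$ measure that consist of approximate continuity points, see Ambrosio et al. (2000, Lemma 3.76). Applying this to $\nabla V_0$ gives $\mathfrak m(\mathcal E\cap X)=0$.

Now let $(x,\theta)\in Y_2\cup Y_3$. By (G2), there are arbitrarily close points $(x,\theta')$ with at least two minimizers, all nondegenerate. In a small ball around such a point, all minimizers lie on the corresponding finitely many branches. The sets on which one branch is the only minimizer are open and disjoint, and by (G2) none is empty. So $Y_2\cup Y_3$ disconnects the ball. It therefore has dimension $D-1$ in the ball and meets $Y_2'$. Thus $Y_2\cup Y_3\subset\operatorname{cl}Y_2'$, and Fact 3 completes the proof. ∎

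For a value $t$ in one of the intervals that form $\mathbb U$, put $\pi_t(u)=(u-t)^2$ if $t$ is interior and $\pi_t(u)=|u-t|$ if $t$ is an end point. On that interval, $\pi_t$ is a polynomial of degree at most two.

**Proof of Theorem 5.1:** Let $X$ be an open box containing the support of $\rho$. Let $\Theta$ range over a locally finite cover of the coefficient space by open boxes. Here $\Psi$ lists the first four powers of all scalar components $u_i$ of the plan.

Both $\mathbf u$ and $|\mathbf u|^2$ are linear functions of $\Psi$, and no three points of a paraboloid are collinear. This gives (G1).

For (G2), let $M_i'$ be the set of $i$-th components of the elements of $M'$, and add to the cost
$$\epsilon\sum_i\prod_{t\in M_i'}\pi_t(u_i),\qquad\epsilon>0 .$$
Up to a constant, this is a change of $\theta$. The added term is nonnegative and vanishes exactly on $\prod_iM_i'$, so the new minimizers are the old ones in this product. At each of them, the term has a strictly positive inward derivative in the active components and a positive definite Hessian in the free ones. Together with the necessary optimality conditions for the old cost, this gives SCC and SSOC.

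Proposition 5.2 now yields (10). For nonsingular $\Sigma$ we have $q_\tau^\top\Sigma q_\tau>0$, so $s>0$ if and only if $\mathcal S$ meets the open set $\{\rho>0\}$. The second assertion of Proposition 5.2 gives the stated equivalence. ∎

## 6. Receding horizons without terminal conditions

So far, the horizon shrinks as time proceeds. We now turn to the stabilizing receding horizon scheme without terminal constraints or costs.

**Assumption 6.1.** The data $f,\ell$ are time invariant and real analytic. The origin lies in the interior of $\mathbb U$, we have $f(0,0)=0$, and the linearization there is stabilizable. Moreover, $\ell(0,0)=0$ and $\ell(x,u)\ge c_0(|x|^2+|u|^2)$ with $c_0>0$. The infinite horizon optimal value $\mathcal V_\infty$ is bounded on the support of $\rho$. The conditions of Assumption 2.1 on $\mathbb U$, $\partial f/\partial x$, $\rho$ and $w$ hold.

Let $\mathcal J_N$ be the sum of the first $N$ stage costs and $\mathcal V_N$ its minimum. At every step, the controller uses (9) with $\mathcal J_N$ in place of $J_n$. Regret now refers to the cost
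$$\sum_{n<T}\ell(\bar x_n,u_n)+\mathcal V_\infty(x_T).$$
The sets and constants of the previous sections refer to a truncated problem constructed in the proof. On the support of $\rho$, its minimizers are exactly the first $T$ elements of the infinite horizon optimal controls.

**Theorem 6.2.** *Suppose Assumption 6.1 holds. For each sufficiently large $T$ there is $C_0$ such that, for horizons $N\ge C_0\log(1/\sigma)$, condition (10) implies the conclusions of Theorem 4.1.*

*Moreover, there is an open finite-dimensional family of time invariant $C^2$ perturbations of $\ell$, which contains perturbations that are arbitrarily small on compact sets, with the following property. The first assertion remains valid for every member, and the conclusions of Theorem 5.1 hold for almost every member.*

**Proof:** *Step 1: the origin.* Let $F_0$ stabilize the linearization and write $u_j=F_0x_j+v_j$. In a suitable norm, $x\mapsto f(x,F_0x+v)$ is a contraction for small complex arguments. Hence $\sum_j|x_j|^2\le C(|x|^2+\|v\|_2^2)$ on a fixed complex ball of pairs $(x,v)$. There $\mathcal J_N$ is holomorphic and bounded, uniformly in $N\le\infty$.

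The Hessian in $v$ at the origin is uniformly positive definite, because $\|v\|_2^2\le C\mathcal J_N$ for real arguments. By Cauchy's estimates, $\mathcal J_N$ is uniformly strongly convex in $v$ on a smaller real ball, in which the constraints are inactive. For small $x$, the choice $v=0$ gives $\mathcal V_N(x)\le C|x|^2$, so all minimizers lie in this ball. The implicit function theorem provides a ball $\mathcal B$ around $x=0$, independent of $N$, on which the minimizer is unique and nondegenerate and the $\mathcal V_N$ are analytic with uniformly bounded third derivatives.

Choose $\delta_1>0$ such that $\{\mathcal V_\infty\le2\delta_1\}$ is a compact subset of $\mathcal B$, and put $Z=\{\mathcal V_\infty\le\delta_1\}$. Choose $\delta>0$ such that $c_0|x|^2\le2\delta$ implies $x\in\operatorname{int}Z$. Let $g$ be a nondecreasing semialgebraic $C^2$ function with $g(t)\le t$, equal to $t$ for $t\le\delta$ and constant for $t\ge2\delta$. The *truncated problem* has the terminal cost $W=g\circ\mathcal V_\infty$. This function is $C^2$ and definable. We have $W\le\mathcal V_\infty$, with equality where $W<\delta$.

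*Step 2: decay.* Let $\bar V>2\delta$ exceed the supremum of $\mathcal V_\infty$ on the support of $\rho$. All $V_n$ and $\mathcal V_N$ are at most $\mathcal V_\infty$, hence at most $C|x|^2$ near the origin. Wherever one of them is at most $\bar V$, it is therefore at most $C_1\ell(x,u)$ for all $u$, with a constant $C_1>1$. As in Grüne and Rantzer (2008), the remaining cost along an optimal plan then decreases by the factor $\beta=1-1/C_1$ in each step.

Take $T$ so large that $\beta^T\bar V<\delta$ and that $c_0|x|^2\le\beta^T\bar V$ implies $\mathcal V_\infty(x)\le\delta/2$. Put $X_n=\{V_n<\beta^n\bar V\}$. Minimizers of $J_n$ from $X_n$ end in $\{W<\delta\}$. Thus $V_n=\mathcal V_\infty$ on $X_n$, and these minimizers are exactly the initial parts of the infinite horizon optimal controls. For $N>T$, minimizers of $\mathcal J_N$ from $X_n$ are in $\{\mathcal V_\infty\le\delta/2\}$ after $T-n$ steps.

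Following a minimizer of $\mathcal J_N$ for $N-1$ steps and then an infinite horizon optimal control shows that $0\le\mathcal V_\infty-\mathcal V_N\le C\beta^N$ on $\{\mathcal V_\infty\le2\delta\}$ for large $N$. Interpolating with the bound on third derivatives gives
$$\|\mathcal V_\infty-\mathcal V_N\|_{C^2}\le C\beta^{N/3}\quad\text{on }\{\mathcal V_\infty\le\delta\}.$$

*Step 3: reduction.* Let $x^p\in X_n$, and let $\mathbf u^p$ consist of the first $T-n$ elements of a minimizer of $\mathcal J_N(x^p,\cdot)$. It minimizes the function $\tilde J_n$ obtained from $J_n$ by replacing $W$ with $\mathcal V_{N-T+n}$. The quantities $v^p$ and $\lambda^p$ are the value and the $x$-gradient of $\tilde J_n$.

For large $C_0$, the difference $\tilde J_n-J_n$ is $O(\sigma^4)$ in $C^2$ near $(x^p,\mathbf u^p)$. Since $\mathcal V_N\le V_n$ on $X_n$, the plan $\mathbf u^p$ is admissible in step 1 of Algorithm 2.3. Conditions (U1) and (U2) follow as in Section 4.

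Along the trajectory from a regular state, nondegeneracy survives this perturbation, and the remaining tail problem is strongly convex. So the minimizer of $\mathcal J_N$ is nondegenerate with the same active components, its first element is $\mu_n(x^p)+o(\sigma)$ by (2), and its sensitivity is $K_n+o(1)$. The evaluation of $a_\pm$ is therefore unchanged. The same reasoning, with $w_n$ as the only probe, gives $A_n\le\sigma^3$ for full reoptimization with horizon $N$, which suffices for all the arguments of Section 3.

Whenever a probe lies outside $X_n$, let the controller switch to that of Section 4. The optimal states at time $n$ from the support of $\rho$ form a compact subset of the open set $X_n$. By consistency, the switch never occurs for small $\sigma$, and $W(x_T)<\delta$. The optimal controller for the truncated problem also ends in $\{W<\delta\}$. Since $W\le\mathcal V_\infty$, both cost functionals have the same optimal expected value and yield the same regret. This proves the first assertion.

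*Step 4: genericity.* Let $\zeta\ge0$ be a semialgebraic $C^2$ function that vanishes exactly on $(-\infty,\delta_1]$ and is constant on $[2\delta_1,\infty]$. We add $\zeta(\mathcal V_\infty(x))Q(x,u)$ to $\ell$, where $\mathcal V_\infty$ is the unperturbed value. Here $Q$ ranges over the small polynomials of degree at most $4T$ in the interior of the cone of those that are nonnegative on $\mathbb R^d\times\mathbb U$. This interior contains the positive multiples of $(1+|x|^2+|u|^2)^{2T}$.

The perturbation is nonnegative and vanishes to second order on $Z$. The set $Z$ is invariant under infinite horizon optimal controls, so these are unchanged on $Z$. Trajectories of cost at most $2\delta$ incur their stage costs inside $Z$. So $W$ is unchanged, and so are all $\mathcal V_N$ and their minimizers on $\{\mathcal V_\infty\le2\delta\}$. Steps 2 and 3 thus apply for small $Q$. We verify (G1) and (G2) on a small definable neighborhood $X$ of the support of $\rho$.

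Associate with each minimizer the set of pairs $(x_n,u_n)$ that it visits with $x_n\notin Z$. Two minimizers first differ at a state outside $Z$. Neither revisits this state, because the optimal value decreases strictly. Hence their sets of pairs differ. Polynomials of degree $4T$ take arbitrary values at $3T$ points, and up to three distinct $0/1$ vectors are affinely independent. This proves (G1).

For (G2), add to $Q$ a small positive multiple of
$$\prod_{(y,v)}\Big(|x-y|^2+\sum_i\pi_{v_i}(u_i)\Big),$$
where the product runs over the at most $2T$ pairs associated with $M'$. This retains $M'$ and removes every minimizer that visits another pair outside $Z$. If $M'$ has one element, no other minimizer remains.

At a remaining minimizer, the added term gives SCC at all times before the entry into $Z$. It also adds a positive semidefinite form to the Hessian in the free components, which is positive on every variation that changes a control before this entry. After the entry no constraint is active, and the old Hessian is positive definite on variations of these later controls by Step 1. So the minimizer is nondegenerate, and Proposition 5.2 applies. ∎

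## 7. Examples

We illustrate the results with three scalar problems.

**Example 7.1 (a jump).** Let $T=1$, $\mathbb U=[-3,3]$, $f_0=x-u$, $\ell_0=(u^2-2)^2/4$ and $W=x^2/2$. Then
$$J_0=\frac{u^4}4-\frac{u^2}2-xu+\frac{x^2}2+1 .$$
For $0<|x|\le6$, the minimizer solves $u^3-u=x$ with $|u|>1$, and $K_0^2H_0=du/dx$. At $x=0$ it jumps from $-1$ to $1$, with $|q_0|=2$. For $\rho(x)=(6-|x|)_+/36$ we obtain
$$a=2\Sigma\int_1^2\frac{6-u^3+u}{36}\,du=\frac5{24}\Sigma,\qquad s=2\rho(0)\Sigma=\frac8{24}\Sigma .$$
As $\sigma\to0$, the sensitivity update recovers $5/13$ of the gain of reoptimization. With the two probes $P=\{-1,1\}$, the fraction tends to one.

**Example 7.2 (a safeguard on the gain is needed).** Take instead $\mathbb U=[-1,1]$ and $\ell_0=u^4/4-u^2/2$. Let $w=\pm1$ and $\rho(0)>0$. Near the origin the minimizer is $x^{1/3}$. Condition (10) holds and $s=0$.

For $0<|x_0|\le\sigma^{3/2}/27$ the sensitivity is at least $3/\sigma$. Without a gain limit, the clipped update then applies $u=\pm1$ and loses $1/4-o(1)$. Its mean regret is therefore at least $c\sigma^{3/2}$. This is worse by an unbounded factor than not updating at all, whereas (9) achieves $o(\sigma^2)$.

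**Example 7.3 (condition (10) cannot be dropped).** Let $T=2$, $\mathbb U=[-1,1]$, $f_0=x+u$, $f_1=x+u+1$, $\ell_0=0$ and $\ell_1=W=x^2$. Let $w=\pm1$, and let $\rho$ be supported in $[-1/2,1/2]$. The bound on $u_1$ is weakly active for all these initial states, and $V_1(x)=x^2+x_+^2$ near zero. Full reoptimization steers to $x_1=0$ and pays $3\sigma^2/2$, while steering to $x_1=-\sigma/3$ costs $4\sigma^2/3$. So even reoptimization has a regret of order $\sigma^2$.

## 8. Conclusions and Outlook

We computed the leading term of the mean regret of advanced step MPC for input constrained nonconvex problems. For generic analytic data, a gain limited sensitivity update removes the whole volume term, even though the closed loop may pass through active set changes and degenerate states. What remains is the cost of jumps of the global minimizer. No local correction of the solution at the predicted state reduces it, but presolves at the vertices of a simplex remove it.

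The analysis assumes global presolves, is asymptotic in $\sigma$ for a fixed number of steps, and gives no explicit rate for the gain limit. Hard state constraints and fixed short receding horizons are not covered. Both occur in applications and are natural next steps, as are estimates that are uniform in the length of the closed loop.

## References

Ambrosio, L., Fusco, N., and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Bressan, A., Mazzola, M., and Nguyen, K.T. (2025). Generic uniqueness and conjugate points for optimal control problems. arXiv:2501.10572.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, 84.

Fiacco, A.V. (1983). *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press.

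Fleming, W.H. (1971). Stochastic control for small noise intensities. *SIAM J. Control*, 9.

Frey, J., Nurkanović, A., and Diehl, M. (2024). Advanced-step real-time iterations with four levels – new error bounds and fast implementation in acados. arXiv:2403.07101.

Grüne, L. and Palma, V.G. (2015). Robustness of performance and stability for multistep and updated multistep MPC schemes. *Discrete Contin. Dyn. Syst.*, 35.

Grüne, L. and Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 53.

Jäschke, J., Yang, X., and Biegler, L.T. (2014). Fast economic model predictive control based on NLP-sensitivities. *J. Process Control*, 24.

Messerer, F., Baumgärtner, K., Lucia, S., and Diehl, M. (2024). Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. arXiv:2403.04559.

Nurkanović, A., Pozharskiy, A., and Diehl, M. (2026). Real-time algorithms for model predictive control of hybrid dynamical systems. arXiv:2604.18432.

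Pannek, J. and Gerdts, M. (2012). Performance bounds for NMPC combined with sensitivity updates. arXiv:1204.3592.

Pannek, J., Michael, J., and Gerdts, M. (2013). A general framework for nonlinear model predictive control with abstract updates. arXiv:1309.1610.

Spingarn, J.E. and Rockafellar, R.T. (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4.

Yang, X. and Biegler, L.T. (2013). Advanced-multi-step nonlinear model predictive control. *J. Process Control*, 23.

Yu, Z. and Biegler, L.T. (2019). Advanced-step multistage nonlinear model predictive control: robustness and stability. *J. Process Control*, 84.

Zavala, V.M. and Biegler, L.T. (2009). The advanced-step NMPC controller: optimality, stability and robustness. *Automatica*, 45.

Ziliaskopoulos, K., Vinel, A., and Smith, A.E. (2026). The curvature of regret in contextual linear optimization. arXiv:2610.01980.
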